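\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Elementary proofs for sparse optimal control of infinite-dimensional linear systems and graphon systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ikeda and Nagahara studied $L^0$ optimal control of linear systems on $L^2_{[0,1]}$ with a bounded state operator, finitely many bounded inputs, and a quadratic terminal cost.
This paper gives short, self-contained proofs of their main results.
(i) Every $L^1$ optimal control is $L^0$ optimal under an approximate controllability condition, and every optimal control for a class of non-convex penalties is $L^0$ optimal without that condition.
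Both statements follow from one comparison with a thresholded control, which replaces the infinite-dimensional maximum principle.
The proof needs only a weaker form of the controllability condition, and this form is also necessary if the first statement is to hold for every target state.
(ii) If finite networks converge to a graphon in cut norm, and their input vectors, initial states, and targets converge in $L^2$, then any $L^0$ optimal control of the limit system is asymptotically optimal for the networks.
This follows from one perturbation estimate that is uniform in the control.
\end{abstract}

\section{Introduction}

When actuation is expensive, it is natural to look for a control that is switched off for as long as possible.
\emph{Sparse optimal control} expresses this aim through the $L^0$ norm, the total time for which the inputs are active.
Since that cost is discontinuous and non-convex, one usually minimizes another cost and must then prove that the minimizer is also $L^0$ optimal.
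For finite-dimensional systems, this was done for the $L^1$ norm under a normality condition in~\cite{NQN16}, and for a class of non-convex penalties in~\cite{Ike24}; see~\cite{Bal26} for a recent survey.

Large networks lead to the same question in infinite dimensions, because their coupling can be modeled by a \emph{graphon}~\cite{Lov12,GC20}.
Ikeda and Nagahara~\cite{IN25} obtained three main results for systems with a bounded state operator and a quadratic terminal cost.
Their Theorem~3 states that $L^1$ optimal controls are $L^0$ optimal under an approximate controllability condition.
Their Theorem~4 gives the same conclusion for a class of non-convex penalties, with no controllability condition.
Their Theorem~5 shows that an optimal control of a graphon system is asymptotically optimal for networks whose data converge to those of that system.

The first two results are derived in~\cite{IN25} from Fattorini's maximum principle~\cite[Theorem~6.6.2]{Fat99}, together with a separate argument that the multiplier does not vanish.
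The later work~\cite{GK26} on robust sparse control also starts from a maximum principle.
The shortest earlier route that we know can be assembled from the literature on partial differential equations.
Ito and Kunisch~\cite{IK14} obtain a maximum principle for $L^0$ costs by needle variations, and Wachsmuth~\cite[Theorem~2.4]{Wac18} gives a short version of the proof.
There one inserts an arbitrary constant value on a shrinking ball and applies the Lebesgue differentiation theorem.
It then remains to solve the resulting pointwise minimization for each penalty.

This paper proves all three results at full strength, by means of two simplifications.
First, a single thresholded control serves as a competitor for all penalties between the $L^1$ and $L^0$ norms.
We insert it on each of $N$ equal intervals in turn and add the $N$ inequalities.
This shows that one explicit non-negative function has integral zero, from which we read off what is needed for both equivalence theorems.
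No multiplier theorem, differentiation theorem, or table of minimizers is required.
Second, the terminal error of a network converges to that of the graphon system uniformly over admissible controls.
This one estimate replaces the eight limits and two expansions in~\cite[Lemmas~2 and~4]{IN25}.
Apart from basic facts on integration, Hilbert spaces, and linear differential equations, we use only that a nonzero entire function has finitely many zeros in a compact interval.

Several ingredients are not new.
Exact formulas for the increment of the cost go back at least to Rozonoer~\cite{Roz59}, and inserting a minimizer of the Hamiltonian on a short interval is the basic step of strong variation algorithms~\cite{MP75}.
Excluding singular arcs by analyticity is classical~\cite{AF66} and is done in infinite dimensions in~\cite{TW17,IN25}.
The final passage from a three-valued minimizer to an $L^0$ minimizer is that of~\cite{NQN16,Wac18,IN25}.
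Our contribution is the shorter argument and, as a by-product, the exact condition on the system under which all $L^1$ optimal controls are $L^0$ optimal for every target.

Section~\ref{sec:math} fixes the notation.
Section~\ref{sec:sparse} proves the two equivalence theorems, and Section~\ref{sec:approx} proves the approximation theorem.
Section~\ref{sec:example} revisits an example from~\cite{IN25}, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Mathematical preliminaries}\label{sec:math}

We write $\mu$ for the Lebesgue measure, $\mathbf{1}_E$ for the indicator of a set $E$, and $a_+=\max\{a,0\}$.
The real Hilbert space $L^2_{[0,1]}$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$.
For a bounded linear operator $A$ on this space, $\|A\|_{\op}$ is its norm and $e^{At}=\sum_{k\geq0}t^kA^k/k!$.
In particular, $\|e^{At}\|_{\op}\leq e^{\|A\|_{\op}t}$ for $t\geq0$.
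For a measurable function $u:[0,T]\to\mathbb{R}^m$, we put
\[
	\|u\|_0=\sum_{j=1}^m\mu(\{t:u_j(t)\neq0\}),\qquad
	\|u\|_1=\sum_{j=1}^m\int_0^T|u_j(t)|\,dt.
\]
The index $j$ always ranges over $\{1,\dots,m\}$.

\section{Sparse optimal control in infinite dimensions}\label{sec:sparse}

\subsection{Problem formulation}

Fix $T>0$, $\lambda>0$, a bounded linear operator $A$ on $L^2_{[0,1]}$, and $b_1,\dots,b_m,x_0,x_f\in L^2_{[0,1]}$.
The set $\mathcal{U}$ of admissible controls consists of the measurable functions $u:[0,T]\to[-1,1]^m$.
The system is
\begin{equation}\label{eq:system}
	\dot{x}(t)=Ax(t)+\sum_{j=1}^m b_ju_j(t),\qquad x(0)=x_0,
\end{equation}
and its terminal error is
\begin{equation}\label{eq:error}
	r(u)=x(T)-x_f=e^{AT}x_0-x_f+\sum_{j=1}^m\int_0^Te^{A(T-t)}b_ju_j(t)\,dt.
\end{equation}

The three control problems of~\cite[Section~III]{IN25} can be stated together.
By a \emph{penalty} we mean a tuple $\psi$ of Borel functions $\psi_j:[-1,1]\to\mathbb{R}$ such that
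\begin{equation}\label{eq:penalty}
	\psi_j(0)=0,\qquad |s|\leq\psi_j(s)\leq1\quad\text{for } s\in[-1,1].
\end{equation}
Thus $\psi_j(s)=|s|$ for $s\in\{0,\pm1\}$.

\begin{problem}\label{prob:main}
Given a penalty $\psi$, minimize over $u\in\mathcal{U}$ the cost
\[
	J_\psi(u)=\sum_{j=1}^m\int_0^T\psi_j(u_j(t))\,dt+\lambda\|r(u)\|_2^2.
\]
\end{problem}

The largest penalty, $\psi_j(s)=\mathbf{1}_{\{s\neq0\}}$, and the smallest, $\psi_j(s)=|s|$, give
\[
	J_0(u)=\|u\|_0+\lambda\|r(u)\|_2^2,\qquad
	J_1(u)=\|u\|_1+\lambda\|r(u)\|_2^2.
\]
Their minimizers are called \emph{sparse optimal controls} and \emph{$L^1$ optimal controls}, respectively.
If a minimizer $u$ of $J_\psi$ has values in $\{0,\pm1\}^m$ almost everywhere, then it is a sparse optimal control, because
\begin{equation}\label{eq:sandwich}
	J_0(u)=J_\psi(u)\leq J_\psi(v)\leq J_0(v)\qquad\text{for all } v\in\mathcal{U}.
\end{equation}
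It therefore suffices to rule out the values $0<|u_j(t)|<1$.

\subsection{Analysis on the $L^1$ penalty}

For a given $u\in\mathcal{U}$, define the switching functions
\begin{equation}\label{eq:theta}
	\theta_j(t)=2\lambda\left(r(u),e^{A(T-t)}b_j\right)
	=2\lambda\sum_{k=0}^\infty\frac{(T-t)^k}{k!}\left(r(u),A^kb_j\right).
\end{equation}
Expanding the square in the cost and using~\eqref{eq:error} gives, for every $v\in\mathcal{U}$,
\begin{equation}\label{eq:increment}
	J_\psi(v)-J_\psi(u)
	=\sum_{j=1}^m\int_0^T\bigl[\psi_j(v_j)+\theta_jv_j-\psi_j(u_j)-\theta_ju_j\bigr]dt
	+\lambda\|r(v)-r(u)\|_2^2.
\end{equation}
The next lemma is the only variational step in the paper.
We state it for an arbitrary penalty, so that it also covers the non-convex case.

\begin{lemma}\label{lem:key}
Let $\psi$ be a penalty and let $u$ minimize $J_\psi$.
For each $j$ and almost every $t$ with $0<|u_j(t)|<1$, we have
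\[
	\psi_j(u_j(t))=|u_j(t)|\qquad\text{and}\qquad|\theta_j(t)|=1.
\]
\end{lemma}

\begin{IEEEproof}
Fix $j$ and put
\[
	w=-\sgn(\theta_j)\mathbf{1}_{\{|\theta_j|>1\}},\qquad
	g=\psi_j(u_j)+\theta_ju_j+(|\theta_j|-1)_+.
\]
Let $v\in\mathcal{U}$ be obtained from $u$ by replacing $u_j$ with $w$ on an interval $I\subset[0,T]$.
By~\eqref{eq:error}, $\|r(v)-r(u)\|_2\leq C\mu(I)$, where $C=2e^{\|A\|_{\op}T}\|b_j\|_2$.
Since $\psi_j(w)+\theta_jw=-(|\theta_j|-1)_+$, optimality and~\eqref{eq:increment} give
\[
	\int_Ig\,dt\leq\lambda C^2\mu(I)^2.
\]
Summing over a partition of $[0,T]$ into $N$ equal intervals yields $\int_0^Tg\,dt\leq\lambda C^2T^2/N$ for every $N$, so $\int_0^Tg\,dt\leq0$.
On the other hand, $\theta_ju_j\geq-|\theta_j||u_j|$ gives
\begin{equation}\label{eq:gap}
	g\geq\bigl(\psi_j(u_j)-|u_j|\bigr)+|u_j|\,(1-|\theta_j|)_++(1-|u_j|)\,(|\theta_j|-1)_+.
\end{equation}
The three terms on the right are non-negative, so each vanishes almost everywhere.
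Where $0<|u_j|<1$, this is the assertion.
\end{IEEEproof}

For the $L^1$ penalty we need a condition on the system.
Let $\mathcal{K}_j$ be the closed linear span of $Ab_j,A^2b_j,A^3b_j,\dots$.

\begin{assumption}\label{ass:span}
For every $j$, we have $b_j\in\mathcal{K}_j$.
\end{assumption}

This is implied by~\cite[Assumption~1]{IN25}, which requires each system $\dot{y}=Ay+Ab_jv$ to be approximately controllable on $[0,T]$.
Indeed, that requirement means that the states $\int_0^Te^{A(T-t)}Ab_jv(t)\,dt$, with $v\in L^2_{[0,T]}$, are dense in $L^2_{[0,1]}$.
All of them lie in $\mathcal{K}_j$, so it forces $\mathcal{K}_j=L^2_{[0,1]}$.
The following theorem therefore contains~\cite[Theorems~2 and~3]{IN25}.

\begin{theorem}\label{thm:L1}
Under Assumption~\ref{ass:span}, every $L^1$ optimal control has values in $\{0,\pm1\}^m$ almost everywhere and is a sparse optimal control.
\end{theorem}

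\begin{IEEEproof}
Let $u$ minimize $J_1$ and fix $j$.
The series~\eqref{eq:theta} defines an entire function.
If it is constant, then $r(u)\perp A^kb_j$ for all $k\geq1$.
Hence $r(u)\perp b_j$ by Assumption~\ref{ass:span}, and the constant is $0$.
Thus neither $\theta_j-1$ nor $\theta_j+1$ is identically zero, and $|\theta_j|=1$ at only finitely many points of $[0,T]$.
By Lemma~\ref{lem:key}, $u_j\in\{0,\pm1\}$ almost everywhere, and~\eqref{eq:sandwich} applies.
\end{IEEEproof}

\begin{rmk}
The minimum condition~\cite[Theorem~1]{IN25} is also recovered, without Assumption~\ref{ass:span}.
We have $\psi_j(s)+\theta_j(t)s\geq-(|\theta_j(t)|-1)_+$ for all $s\in[-1,1]$, and the proof of Lemma~\ref{lem:key} shows that $s=u_j(t)$ attains this bound for almost every $t$.
\end{rmk}

The next proposition shows that Assumption~\ref{ass:span} is sharp, and that it is easy to check for self-adjoint operators.
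None of the three theorems depends on it.

\begin{proposition}\label{prop:sharp}
Fix $A$, $b_1,\dots,b_m$, $x_0$, $T$, and $\lambda$.
\begin{enumerate}
\item If Assumption~\ref{ass:span} fails, then for some target $x_f$ there is an $L^1$ optimal control that is not a sparse optimal control.
\item If $A$ is self-adjoint, then Assumption~\ref{ass:span} holds if and only if $b_j\perp\ker A$ for every $j$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\subsection{Analysis on non-convex penalties}

We now drop the condition on the system and impose one on the penalty.

\begin{assumption}\label{ass:strict}
For every $j$, we have $\psi_j(s)>|s|$ whenever $0<|s|<1$.
\end{assumption}

Together with~\eqref{eq:penalty}, this is~\cite[Assumption~2]{IN25} without the requirement of continuity.
In particular, it admits the $L^0$ penalty itself.
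The following theorem therefore contains~\cite[Theorem~4]{IN25}.

\begin{theorem}\label{thm:nonconvex}
If the penalty $\psi$ satisfies Assumption~\ref{ass:strict}, then every minimizer of $J_\psi$ has values in $\{0,\pm1\}^m$ almost everywhere and is a sparse optimal control.
\end{theorem}

\begin{IEEEproof}
Let $u$ be a minimizer.
By Assumption~\ref{ass:strict} and the first equality in Lemma~\ref{lem:key}, each set $\{t:0<|u_j(t)|<1\}$ is null.
Now apply~\eqref{eq:sandwich}.
\end{IEEEproof}

\section{Sparse approximate control for large networks}\label{sec:approx}

\subsection{Graphons and the cut norm}

For a symmetric measurable function $V:[0,1]^2\to[-1,1]$, define
\[
	(T_Vy)(\alpha)=\int_0^1V(\alpha,\beta)y(\beta)\,d\beta,\qquad
	\|V\|_\square=\sup_{E,F}\left|(T_V\mathbf{1}_E,\mathbf{1}_F)\right|,
\]
where $E$ and $F$ range over the measurable subsets of $[0,1]$.
The operator $T_V$ is self-adjoint, and $\|T_V\|_{\op}\leq1$.
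The number $\|V\|_\square$ is the \emph{cut norm}, and $V$ is a \emph{graphon} if $V\geq0$.

It is well known that the cut norm controls the operator norm.
The bound below is a form of the four-cycle estimate in~\cite[Chapter~8]{Lov12}, and a better exponent is given in~\cite[Lemma~E.6]{Jan13}.
We include a proof to keep the paper self-contained.

\begin{lemma}\label{lem:cut}
For every $V$ as above, $\|T_V\|_{\op}^4\leq4\|V\|_\square$.
\end{lemma}

\begin{IEEEproof}
If $0\leq f,h\leq1$, writing $f=\int_0^1\mathbf{1}_{\{f>s\}}\,ds$, and likewise for $h$, gives $|(T_Vf,h)|\leq\|V\|_\square$.
Splitting into positive and negative parts gives $|(T_Vf,h)|\leq4\|V\|_\square$ whenever $|f|,|h|\leq1$.
Put $V_\alpha=V(\alpha,\cdot)$.
The choice $f=V_\alpha$ and $h=T_VV_\alpha$ yields $\|T_VV_\alpha\|_2\leq2\|V\|_\square^{1/2}$.
Hence, for $\|y\|_2=1$ and almost every $\alpha$,
\[
	|(T_V^2y)(\alpha)|=|(V_\alpha,T_Vy)|=|(T_VV_\alpha,y)|\leq2\|V\|_\square^{1/2}.
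\]
It follows that $\|T_Vy\|_2^2=(T_V^2y,y)\leq2\|V\|_\square^{1/2}$.
\end{IEEEproof}

\subsection{Problem formulation}

Consider a network of $n$ nodes with dynamics
\[
	\dot{\mathrm{x}}(t)=\frac1n\mathcal{A}^{[n]}\mathrm{x}(t)+\mathcal{B}^{[n]}u(t),
\]
where $\mathcal{A}^{[n]}\in[0,1]^{n\times n}$ is symmetric and $\mathcal{B}^{[n]}\in\mathbb{R}^{n\times m}$.
Following~\cite{GC20,IN25}, divide $[0,1]$ into equal intervals $P_1,\dots,P_n$ and identify $\mathrm{x}\in\mathbb{R}^n$ with the step function $\sum_i\mathrm{x}_i\mathbf{1}_{P_i}$.
Let $W^{[n]}$ be the graphon equal to $\mathcal{A}^{[n]}_{ik}$ on $P_i\times P_k$.
Since $\mu(P_k)=1/n$, the operator $A^{[n]}=T_{W^{[n]}}$ acts on these step functions as $\frac1n\mathcal{A}^{[n]}$.
The network is thus a system of the form~\eqref{eq:system}, whose input vectors $b_j^{[n]}$ are the columns of $\mathcal{B}^{[n]}$.
Denote its initial state, target, and terminal error by $x_0^{[n]}$, $x_f^{[n]}$, and $r^{[n]}(u)$.

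\begin{problem}\label{prob:network}
Minimize $J_0^{[n]}(u)=\|u\|_0+\lambda\|r^{[n]}(u)\|_2^2$ over $u\in\mathcal{U}$.
\end{problem}

The convergence hypothesis is the same as~\cite[Assumption~3]{IN25}.

\begin{assumption}\label{ass:limit}
The operator in~\eqref{eq:system} is $A=T_W$ for a graphon $W$ with $\|W^{[n]}-W\|_\square\to0$.
Moreover, $b_j^{[n]}\to b_j$ for every $j$, $x_0^{[n]}\to x_0$, and $x_f^{[n]}\to x_f$ in $L^2_{[0,1]}$.
\end{assumption}

\subsection{Analysis}

The following theorem contains~\cite[Theorem~5]{IN25}, which asserts that the three differences in~\eqref{eq:three} tend to zero.

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass:limit},
\[
	\delta_n:=\sup_{u\in\mathcal{U}}\bigl|J_0^{[n]}(u)-J_0(u)\bigr|\to0\qquad\text{as } n\to\infty.
\]
Moreover, if $\bar{u}$ minimizes $J_0$ and $\bar{u}^{[n]}$ minimizes $J_0^{[n]}$, then each of
\begin{equation}\label{eq:three}
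	J_0^{[n]}(\bar{u})-J_0^{[n]}(\bar{u}^{[n]}),\qquad
	J_0^{[n]}(\bar{u}^{[n]})-J_0(\bar{u}),\qquad
	J_0(\bar{u}^{[n]})-J_0(\bar{u})
\end{equation}
has absolute value at most $2\delta_n$.
\end{theorem}

\begin{IEEEproof}
Apply the same $u\in\mathcal{U}$ to both systems, and call the states $x$ and $x^{[n]}$.
Since $\|A\|_{\op}\leq1$, both $\|x(t)\|_2$ and $\|r(u)\|_2$ are at most
$R=e^T\bigl(\|x_0\|_2+T\sum_j\|b_j\|_2\bigr)+\|x_f\|_2$.
The difference $d=x^{[n]}-x$ solves
\[
	\dot{d}=A^{[n]}d+(A^{[n]}-A)x+\sum_{j=1}^m(b_j^{[n]}-b_j)u_j.
\]
Since $\|A^{[n]}\|_{\op}\leq1$, variation of constants gives $\|r^{[n]}(u)-r(u)\|_2\leq\varepsilon_n$, where
\[
	\varepsilon_n=e^T\Bigl(\|x_0^{[n]}-x_0\|_2+TR\|A^{[n]}-A\|_{\op}+T\sum_{j=1}^m\|b_j^{[n]}-b_j\|_2\Bigr)+\|x_f^{[n]}-x_f\|_2.
\]
This number does not depend on $u$, and it tends to zero by Assumption~\ref{ass:limit} and Lemma~\ref{lem:cut} with $V=W^{[n]}-W$.
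The term $\|u\|_0$ cancels in $J_0^{[n]}(u)-J_0(u)$, so $\delta_n\leq\lambda\varepsilon_n(2R+\varepsilon_n)\to0$.
Finally, as in~\cite{IN25}, optimality gives
\[
	J_0^{[n]}(\bar{u}^{[n]})\leq J_0^{[n]}(\bar{u})\leq J_0(\bar{u})+\delta_n
	\leq J_0(\bar{u}^{[n]})+\delta_n\leq J_0^{[n]}(\bar{u}^{[n]})+2\delta_n,
\]
and this chain contains the three bounds.
\end{IEEEproof}

\section{Example}\label{sec:example}

The difference between Assumption~\ref{ass:span} and approximate controllability already matters in~\cite[Example~1]{IN25}, where
\[
	A=T_W,\qquad W(\alpha,\beta)=\min\{\alpha,\beta\}-\alpha\beta,\qquad
	b_1=\mathbf{1}_{[0,0.5]},\qquad b_2=\mathbf{1}_{(0.5,0.8]}.
\]
The kernel $W$ is the Green function of $-d^2/d\alpha^2$ with Dirichlet boundary conditions.
Hence the orthonormal basis $\phi_k(\alpha)=\sqrt2\sin(k\pi\alpha)$, $k\geq1$, satisfies $A\phi_k=(k\pi)^{-2}\phi_k$.
Since
\[
	(b_1,\phi_4)=\sqrt2\int_0^{1/2}\sin(4\pi\alpha)\,d\alpha=0,
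\]
we have $\phi_4\perp\mathcal{K}_1$.
The approximate controllability condition therefore fails, although the arXiv version of~\cite{IN25} invokes it for this example.
The conclusion drawn there is nevertheless correct.
The operator $A$ is self-adjoint and injective, so Assumption~\ref{ass:span} holds by Proposition~\ref{prop:sharp}, and Theorem~\ref{thm:L1} applies.
For this graphon, it applies to every choice of input vectors.

\section{Conclusion}\label{sec:conclusion}

Both equivalence theorems of~\cite{IN25} follow from the vanishing of the three terms in~\eqref{eq:gap}.
The first term settles the non-convex penalties.
The other two, combined with analyticity, settle the $L^1$ penalty when $b_j\in\mathcal{K}_j$ for every $j$.
The approximation theorem follows from uniform convergence of the costs.
The comparison in Lemma~\ref{lem:key} relies on the terminal state being penalized, as it is in~\cite{IN25}, and we make no claim about problems with a hard terminal constraint.

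\appendices

\section{Proof of Proposition~\ref{prop:sharp}}

1) Suppose that $b_j\notin\mathcal{K}_j$ for some $j$, and choose $z\perp\mathcal{K}_j$ with $(z,b_j)=-1$.
Put $\vartheta_i(t)=(z,e^{A(T-t)}b_i)$ for $i=1,\dots,m$, so that $\vartheta_j\equiv-1$.
Define $u\in\mathcal{U}$ by
\[
	u_j\equiv\tfrac12,\qquad
	u_i=-\sgn(\vartheta_i)\mathbf{1}_{\{|\vartheta_i|>1\}}\quad\text{for } i\neq j.
\]
For every $i$ and $t$, the value $u_i(t)$ minimizes $|s|+\vartheta_i(t)s$ over $s\in[-1,1]$.
Let $x$ be the state driven by $u$, and take $x_f=x(T)-z/(2\lambda)$.
The switching functions~\eqref{eq:theta} of $u$ are then the functions $\vartheta_i$, so~\eqref{eq:increment} shows that $u$ minimizes $J_1$.
By Theorem~\ref{thm:nonconvex} applied to the $L^0$ penalty, every minimizer of $J_0$ has values in $\{0,\pm1\}^m$ almost everywhere.
Hence $u$ does not minimize $J_0$.

2) Since $A$ is self-adjoint, $\mathcal{K}_j\perp\ker A$.
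Thus $b_j\in\mathcal{K}_j$ implies $b_j\perp\ker A$.
Conversely, suppose that $b_j\perp\ker A$, and write $b_j=p+z$ with $p\in\mathcal{K}_j$ and $z\perp\mathcal{K}_j$.
The space $\mathcal{K}_j$ is invariant under $A$, so $A^2z=A^2b_j-A^2p\in\mathcal{K}_j$.
Therefore $\|Az\|_2^2=(z,A^2z)=0$, that is, $z\in\ker A$.
It follows that $\|z\|_2^2=(z,b_j)=0$, and so $b_j\in\mathcal{K}_j$.
\hfill\IEEEQED

\end{document}
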